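\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\calT}{\mathcal T}
\newcommand{\calF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ns}{N_{\rm slow}}
\newcommand{\Nf}{N_{\rm fast}}

\begin{document}
\title[A square-root law for entropy-optimal control]{A square-root law for entropy-optimal control of thermodynamic port-Hamiltonian systems with fold tangencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study entropy-optimal transitions between two equilibria of an irreversible port-Hamiltonian system with one bounded input. We assume that the equilibrium manifold is attracting and fibred by quasi-static curves, that the end points lie on different curves, and that the input field has fold tangencies with the manifold which satisfy a rank condition. If the optimal trajectories stay in a compact part of this region, the least entropy production in time $t_f$ is asymptotic to $\kappa\Lambda^{3/2}t_f^{-1/2}$, where $\kappa\approx1.762$ is universal and $\Lambda$ is a control distance defined by the folds. The manifold turnpike estimate then holds in $L^p$ exactly for $p\ge4/3$, and equipartition of entropy production fails by a factor of two. We verify all assumptions for polynomial systems in every dimension $n\ge3$ and for a heat exchanger with a piston and an actuator shut-off.
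\end{abstract}

\maketitle

\section{Introduction}

Irreversible port-Hamiltonian systems (IPHS) encode both laws of thermodynamics in one state equation \cite{RMS}. Maschke, Philipp, Schaller, Worthmann and Faulwasser \cite{MPSWF} proved that their entropy- and exergy-optimal trajectories satisfy
\begin{equation}\label{eq:old}
\int_0^{t_f}\dist^2(x^\star(t),\calT)\dd t\le C
\end{equation}
uniformly in the horizon $t_f$, under reachability and boundedness assumptions. Here $\calT$ is the manifold of thermodynamic equilibria, and \eqref{eq:old} is a manifold turnpike property in the sense of \cite{FFOSW}. Later work covers reversible-irreversible systems \cite{PSWFM}, nonlinear descriptor systems \cite{Karsai}, and existence of optimal controls \cite{EMPSW}. The turnpike estimates in this line of work are upper bounds. The position of the input field relative to the tangent spaces of $\calT$ is named in \cite[Section~5]{MPSWF} as a subject for further study.

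Finite-time thermodynamics suggests how \eqref{eq:old} might be improved. Along a quasi-static path, the least dissipation is asymptotically a squared thermodynamic length divided by $t_f$ \cite{SB,SC}; see \cite{SS} for constrained controllers. The optimal rate of entropy production is then constant, a principle known as equipartition \cite{TK}. This would put $C/t_f$ on the right of \eqref{eq:old} and would bound the integral of the distance itself. The linear turnpike theorem \cite{Trelat} also gives deviations of order $1/t_f$. Fractional exponents are known at phase transitions, where relaxation becomes slow \cite{WCQ}.

In this work, we determine how far \eqref{eq:old} can be improved when a single bounded input is tangent to $\calT$ along nondegenerate folds and no quasi-static curve joins the two equilibria. We require that $\calT$ attracts exponentially, that its quasi-static curves are the fibres of a submersion, that the folds satisfy a rank condition and, as in \cite{MPSWF}, that optimal trajectories stay in a compact set (Assumptions~\ref{as:geo} and~\ref{as:trans}). Theorem~\ref{thm:main} shows that the least entropy production $\Sigma(t_f)$ and the optimal trajectories obey
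\[
\Sigma(t_f)\sim\kappa\,\frac{\Lambda^{3/2}}{\sqrt{t_f}},\qquad
\int_0^{t_f}\dist^p(x^\star,\calT)\dd t\asymp t_f^{\,1-3p/4}\quad(0<p\le2),
\]
where $\Lambda$ is a control distance between the end points and
\begin{equation}\label{eq:kappa}
\kappa^2=\frac{18}5\,\min_{0\le\rho<1}\frac{(1+\rho^5)(1-\rho^2)^2}{(1-\rho^3)^3},\qquad\kappa\approx1.762 .
\end{equation}
For most of the time, optimal trajectories lie near the fold set, which has codimension two, and produce entropy at half of their mean rate. The lower bound is attained asymptotically by about $t_f^{3/4}$ small four-stroke cycles. To our knowledge, this regime has not been described before.

Several tools are classical. Motion along a Lie bracket by enclosing area is the mechanism of \cite{Brockett}, and the lower bound rests on a dissipation inequality \cite{Willems}. Small cycles are known to maximize the power of certain quantum engines \cite{CMCG}, and cyclic operation governs optimal energy conversion in port-Hamiltonian two-ports \cite{PWSF}. The main new ingredient is a horizon-dependent storage function that resolves the fold at the scale $t_f^{-1/4}$ and gives the exact constant.\\

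\noindent\textbf{Notation.} Subscripts denote partial derivatives, and $\{S,H\}_J=S_x^\top JH_x$. We write $L_X$ for the derivative along a vector field $X$, with $L_{[X,Y]}=L_XL_Y-L_YL_X$. The relation $A\asymp B$ means that $A/B$ lies between two positive constants for all large $t_f$.

\section{Irreversible port-Hamiltonian systems with one input}

\noindent Throughout, $n\ge3$ and all data are $C^\infty$. We use the system class of \cite{RMS,MPSWF} in the following form.

\begin{defn}
A \emph{single-input IPHS} on $\R^n$ is a system
\begin{equation}\label{eq:IPHS}\tag{IPHS}
\dot x=\gamma\,\{S,H\}_J\,JH_x+\phi\,g\,u,\qquad |u|\le1,
\end{equation}
with a skew-symmetric matrix $J$, an energy $H\ge0$, an entropy $S$, a function $\gamma>0$, a vector field $g$, and a function $\phi:\R^n\to[0,1]$.
\end{defn}

The factor $\phi$ lets us model an actuator that is shut off outside an operating range. The choice $\phi\equiv1$ is allowed. Put
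\[
h=\sqrt\gamma\,\{S,H\}_J,\quad f=\sqrt\gamma\,JH_x,\quad r=L_fh,\quad q=L_g^2h,\quad\beta=|qr|^{1/3}.
\]
The rate of entropy production is $h^2$. After renaming $\phi u$ as $u$, every trajectory of \eqref{eq:IPHS} solves
\begin{equation}\label{eq:sys}
\dot x=hf+ug,\qquad|u|\le1,
\end{equation}
and the converse holds where $\phi=1$. Note that $\dot h=rh+uL_gh$.

We fix an open set $\Omega\subset\R^n$ and define the set of \emph{thermodynamic equilibria} and the \emph{fold set} by
\[
\calT=\{x\in\Omega:h(x)=0\},\qquad\calF=\{x\in\calT:L_gh(x)=0\}.
\]
Suppose that $r<0$ on $\calT$. Then $\calT$ is an attracting hypersurface, and $\calF$ is the set where $g$ is tangent to it. A neighborhood of $\calT$ retracts onto $\calT$ along the orbits of $f$. We denote the retraction by $\Pi$ and use $(\Pi,h)$ as coordinates. The vector field
\[
Q=D\Pi\,g=g-(L_gh/r)f\qquad\text{on }\calT
\]
describes the response to a very small input. Its orbits are the \emph{quasi-static curves}.

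\subsection{Example: Heat exchanger with a piston}\label{subsec:heat}

Take the two-compartment heat exchanger of \cite{MPSWF}, and let the first compartment hold an ideal gas of volume $v$. One actuator supplies heat to the gas and moves the piston, both at rate $u$. With all physical constants equal to one, the state is $x=(S_1,S_2,\ln v)$ and
\begin{gather*}
T_1=e^{S_1}/v,\quad T_2=e^{S_2},\quad H=T_1+T_2,\quad S=S_1+S_2,\\
\gamma=\frac1{T_1T_2},\qquad J=e_2e_1^\top-e_1e_2^\top,\qquad g=(1/T_1,0,1/v)^\top .
\end{gather*}
In the coordinates $(T_1,T_2,v)$ we have
\[
h=\frac{T_1-T_2}{\sqrt{T_1T_2}},\qquad f=\sqrt{T_1T_2}\,(-1,1,0)^\top,\qquad g=(1-T_1/v,0,1)^\top .
\]
Let $T=(T_1+T_2)/2$ and $\Omega=\{3T>v\}$. On $\calT$ we find $r=-2$, and the quasi-static curves solve $2\,\mathrm dT/\mathrm dv=1-T/v$. They are the level sets of
\begin{equation}\label{eq:zheat}
z=\big(\tfrac12\sqrt v\,(3T-v)\big)^{2/3}.
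\end{equation}
Each curve meets $\calF=\{T_1=T_2=v\}$ once, at its lowest temperature $T=z$. There the supplied heat equals the work of expansion.

\subsection{Optimal control problem}

For $x^0,x^1\in\calT$, we consider the problem of \cite{MPSWF} with a point target:
\begin{equation}\label{eq:OCP}\tag{OCP}
\begin{gathered}
\min_u\int_0^{t_f}(\alpha_1y_H-\alpha_2T_0y_S)\,u\dd t\\
\text{s.t. \eqref{eq:IPHS}},\quad x(0)=x^0,\quad x(t_f)=x^1 .
\end{gathered}
\end{equation}
Here $y_H=\phi L_gH$, $y_S=\phi L_gS$, $\alpha_1\ge0$ and $\alpha_2,T_0>0$. This covers entropy extraction and exergy supply. Since $\dot H=y_Hu$ and $\dot S=h^2+y_Su$, the cost is a constant plus $\alpha_2T_0\int_0^{t_f}h^2\dd t$. We therefore study
\[
\Sigma(t_f)=\inf\Big\{\int_0^{t_f}h^2(x(t))\dd t:\ x\text{ is feasible for \eqref{eq:OCP}}\Big\}.
\]

\section{Turnpikes towards the fold set}

\noindent Our first assumption concerns the geometry of the system in $\Omega$.

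\begin{assum}\label{as:geo}\
\begin{enumerate}
\item[(a)] $r<0$ on $\calT$.
\item[(b)] There is a submersion $z$ from $\calT$ onto a connected open set $Z\subset\R^{n-2}$, each fibre of which is one quasi-static curve.
\item[(c)] $q\ne0$ on $\calF$, and $\calF$ has finitely many components $\calF_i$, each of which $z$ maps diffeomorphically onto $Z$.
\item[(d)] The vector fields $V_i$ on $Z$ given by
\[
V_i(z(x))=\beta(x)^{-1}L_{[f,g]}(z\circ\Pi)(x),\qquad x\in\calF_i,
\]
span $\R^{n-2}$ at every point, together with their iterated Lie brackets.
\end{enumerate}
\end{assum}

We call $z$ the \emph{label} and the $\calF_i$ the \emph{sheets}. For $n=3$, the assumption holds in a suitable neighborhood of any point at which $h=L_gh=0$, $r<0$, $q\neq0$, and $f,g,[f,g]$ are independent. This follows by taking a flow box of $Q$.

We extend $z$ smoothly to $\Omega$ so that $z=z\circ\Pi$ near $\calT$. Then $L_fz=0$ near $\calT$. Also $L_gz=L_Qz=0$ on $\calT$, so $L_gz=hB$ for a smooth map $B$. On $\calT$ this gives $L_{[f,g]}z=rB$. Hence, on compact subsets of $\Omega$,
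\begin{equation}\label{eq:zdot}
\dot z=uhB+O(h^2),\qquad\text{and}\qquad B=\beta V_i/r\ \text{ on }\calF_i .
\end{equation}
The error term vanishes near $\calT$.

\begin{defn}
A \emph{chain} is a path in $\calT$ made of finitely many quasi-static arcs and \emph{fold arcs}. A fold arc lies in a sheet $\calF_i$, and its label follows $V_i$ or $-V_i$ for a positive time. The \emph{length} of the chain is the sum of these times. The chain is \emph{regular} if its final label, as a function of these times, has a surjective derivative. The \emph{fold distance} $d(\zeta,\zeta')$ is the infimum of the lengths of chains from label $\zeta$ to label $\zeta'$.
\end{defn}

We use two standard consequences of (d), see \cite{Krener} and \cite[Section~3.2]{ABB}. First, $d$ is a finite metric that induces the usual topology of $Z$ (the Chow--Rashevskii theorem). Second, from every point there is a composition of flows of the $V_i$, with arbitrarily small positive times, whose derivative with respect to the times is surjective. Appending such a composition and its reverse shows that $d$ is also the infimum over regular chains.

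\begin{assum}\label{as:trans}\
\begin{enumerate}
\item[(a)] $x^0\in\calT$, $x^1\in\calT\setminus\calF$, and $\Lambda:=d(z(x^0),z(x^1))>0$.
\item[(b)] The interior of $\{\phi=1\}$ contains regular chains from $x^0$ to $x^1$ with lengths arbitrarily close to $\Lambda$.
\item[(c)] There is a compact set $K\subset\Omega$ such that, for all large $t_f$, \eqref{eq:OCP} has a solution and all optimal trajectories lie in $K$.
\end{enumerate}
\end{assum}

Part (b) is automatic if $\phi\equiv1$. Part (c) corresponds to the boundedness assumption of \cite{MPSWF}. Section~\ref{sec:ex} gives sufficient conditions for it.

We now fix some constants. The quotient in \eqref{eq:kappa} equals $1-2\rho^2+O(\rho^3)$ near $0$ and tends to infinity as $\rho\to1$, so it has a minimizer $\rho_*\in(0,1)$. Numerically, $\rho_*\approx0.46$. Put $\nu=4/(\sqrt{27}\,\kappa)$. The inequality $(X+2Y)^3\ge27XY^2$ for $X,Y\ge0$ and \eqref{eq:kappa} give
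\begin{equation}\label{eq:amgm}
\tfrac23\sigma^3(1-\rho^3)\le\tfrac4{15}\sigma^5(1+\rho^5)+\nu\sigma^2(1-\rho^2),\qquad\sigma\ge0,\ 0\le\rho\le1 .
\end{equation}
Equality holds for $\rho=\rho_*$ and $X=Y$. Thus there are $\sigma_*,c_*>0$ with
\begin{equation}\label{eq:cstar}
c_*=\tfrac4{15}\sigma_*^5(1+\rho_*^5)=\tfrac\nu2\sigma_*^2(1-\rho_*^2)=\tfrac29\sigma_*^3(1-\rho_*^3).
\end{equation}
Below, $\delta$ is a small parameter and always $\eps:=\nu\delta^3/2$. Given $\Lambda$ and $t_f$, we will choose
\begin{equation}\label{eq:scale}
\delta^2=\tfrac32\kappa\sqrt{\Lambda/t_f},\quad\text{so that}\quad
\Sigma_0:=\kappa\Lambda^{3/2}t_f^{-1/2}=\tfrac23\delta^2\Lambda=2\eps^2t_f .
\end{equation}
Assumption~\ref{as:geo} is in force for the rest of this section.

\subsection{A dissipation inequality}

The storage function is built from two lemmas, which are proved in the appendix.

\begin{lem}\label{lem:psi}
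Let $Z_0\subset Z$ be compact, $\zeta^0\in Z$ and $\theta>0$. There is $\psi\in C^\infty(\R^{n-2})$ such that $|\psi-d(\zeta^0,\cdot)|\le\theta$ and $|L_{V_i}\psi|\le1$ on $Z_0$ for all $i$.
\end{lem}

\begin{lem}\label{lem:plane}
For $(a,b)\in\R^2$ write $k=a-b^2$. For every $\theta>0$ there are $\eta>0$, $w\in C_c^\infty(\R^2)$, and $\chi\in C_c^\infty(\R;[0,1])$ equal to one near $0$, such that
\begin{enumerate}
\item[(i)] $\Theta(b):=(1-\chi(b))/(4b)$ satisfies $|\Theta'|\le\theta$;
\item[(ii)] $|k\chi(b)-w_b|\le(\frac12+\theta)k^2$ on $\R^2$;
\item[(iii)] $w_b=k\chi(b)$ and $|w_a|\le\nu+\theta$ wherever $|k|\le\eta$.
\end{enumerate}
\end{lem}

\begin{prop}\label{prop:diss}
Let $K\subset\Omega$ be compact and $\theta>0$. Let $\psi\in C^\infty(\R^{n-2})$ satisfy $|L_{V_i}\psi|\le1$ on $z(K\cap\calT)$ for all $i$. There is $R>0$ such that, for all small $\delta$, there are $W\in C^\infty(\Omega)$ and disjoint Borel sets
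\[
\Ns,\Nf\subset\{x\in K:\dist(x,\calF)\le R\delta,\ |h(x)|\le R\delta^2\}
\]
with the following property. For $x\in K$ and $|u|\le1$, with $\dot W$ taken along \eqref{eq:sys},
\begin{gather}
|W-\delta^2\psi\circ z|\le R(\delta h^2+\delta^5),\label{eq:Wsize}\\
\dot W\le\theta(h^2+\eps^2)+2\eps|h|\,\one_{\Ns}+|u|h^2\,\one_{\Nf}.\label{eq:diss}
\end{gather}
\end{prop}

\begin{proof}
Constants in $O(\cdot)$ are independent of $\theta\in(0,1)$ and $\delta$, while those in $O_\theta(\cdot)$ may depend on $\theta$. It suffices to prove \eqref{eq:diss} with $O(\theta)$ in place of $\theta$.

\emph{Step 1: Normal form.} The hypersurface $\{L_gh=0,\ qr\ne0\}$ in $\Omega$ contains $\calF$ and is transversal to $g$. On a neighborhood $N\subset\Omega$ of it, let $\pi$ be the retraction along $g$, and let $\tau(x)$ be the flow time from $\pi(x)$ to $x$. Taylor's formula gives $h=h\circ\pi+\tau^2e$, where $e$ is smooth and $e=q/2$ at $\tau=0$. After shrinking $N$, define
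\[
m=-(2\beta^2/q)\circ\pi,\qquad a=m\cdot(h\circ\pi),\qquad b=\tau\sqrt{-me}.
\]
Shrinking $N$ once more, we have
\[
k:=mh=a-b^2,\qquad L_ga=L_gm=0,\qquad L_gb>0\qquad\text{on }N.
\]
In particular $L_gh=-2bL_gb/m$ and $\calF=\{a=b=0\}$. Moreover, $L_gb=\beta$ on $\{b=0\}$ and $L_fa=mr$ on $\calF$. So $\mathrm da$ and $\mathrm db$ are independent on $\calF$.

\emph{Step 2: Reduction to an area term.} Let $B_\psi=D\psi(z)B$. Choose $\xi\in C_c^\infty(N)$ equal to one near $\calF\cap K$, and put
\[
\mu=\xi\cdot\Big(\frac{B_\psi}{m\beta}\circ\pi\Big).
\]
Terms containing $\mu$ are extended by zero outside $N$. By \eqref{eq:zdot}, $|\mu|\le1/|mr|$ on $\calF\cap K$. Since $\beta^3=|qr|$, it follows that
\begin{equation}\label{eq:mu}
|\mu L_fa|\le1,\qquad|\mu|\,m^2L_gb\le2\qquad\text{on }\calF\cap K.
\end{equation}
Near $\calF\cap K$, the function $E=B_\psi-\mu mL_gb$ vanishes on $\{b=0\}$, so it is a smooth multiple of $L_gh$. At every other point of $K$, one of $h$ and $L_gh$ is nonzero. A partition of unity gives $E_1,E_2\in C^\infty(\Omega)$ with $E=2E_1L_gh+E_2h$ on $K$. By \eqref{eq:zdot},
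\begin{equation}\label{eq:area}
\tfrac{\mathrm d}{\mathrm dt}(\psi\circ z-E_1h^2)=\mu k\,uL_gb+O(h^2).
\end{equation}

\emph{Step 3: The storage function.} Take $\eta,w,\chi,\Theta$ from Lemma~\ref{lem:plane}. Write $\hat a=a/\delta^2$, $\hat b=b/\delta$, $\hat k=k/\delta^2$, and set
\[
W=\delta^2(\psi\circ z-E_1h^2)+\delta\mu k^2\,\Theta(\hat b)-\delta^5\mu\,w(\hat a,\hat b).
\]
This satisfies \eqref{eq:Wsize}. Let $\Gamma\subset\R^2$ be the union of $\supp w$ and the compact set $\{b\in\supp\chi,\ |a-b^2|\le1/\theta\}$. Define
\begin{gather*}
N_\delta=\{x\in K\cap\supp\xi:(\hat a,\hat b)\in\Gamma\},\\
\Ns=N_\delta\cap\{|\hat k|\le\eta\},\qquad\Nf=N_\delta\setminus\Ns .
\end{gather*}
By compactness, $N_\delta$ lies in any given neighborhood of $\calF\cap K$ once $\delta$ is small. On $N_\delta$ we therefore have $\dist(\cdot,\calF)=O_\theta(\delta)$, $h=O_\theta(\delta^2)$ and $L_g\mu=0$, and \eqref{eq:mu} holds up to an error $\theta$.

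From $\dot k=-2b\,uL_gb+O(h)$ and Lemma~\ref{lem:plane}(i) we obtain
\[
\tfrac{\mathrm d}{\mathrm dt}\big(\delta\mu k^2\Theta(\hat b)\big)
=-\delta^2(1-\chi(\hat b))\,\mu k\,uL_gb+O(\theta h^2)+O_\theta(\delta h^2).
\]
We combine this with \eqref{eq:area}, $\dot a=hL_fa$ and $\dot b=uL_gb+hL_fb$. For small $\delta$,
\[
\dot W=\underbrace{\delta^4\mu\,uL_gb\,\big(\hat k\chi(\hat b)-w_b\big)}_{I_1}
-\underbrace{\delta^3h\big(\mu w_aL_fa+O_\theta(\delta)\big)\one_{N_\delta}}_{I_2}+O(\theta h^2).
\]

Outside $N_\delta$ we have $I_2=0$. If $I_1\neq0$ there, then $w_b=0$ and $|\hat k|\le\theta\hat k^2$, so $I_1=O(\theta h^2)$.

On $\Ns$, Lemma~\ref{lem:plane}(iii) and \eqref{eq:mu} give $I_1=0$ and
\[
|I_2|\le(\nu+O(\theta))\delta^3|h|\le2\eps|h|+O(\theta)(h^2+\eps^2).
\]

On $\Nf$, Lemma~\ref{lem:plane}(ii) and \eqref{eq:mu} give $|I_1|\le(|u|+O(\theta))h^2$. Since $\delta^2<|mh|/\eta$ there, $I_2=O_\theta(\delta h^2)$. This proves \eqref{eq:diss}.
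\end{proof}

\subsection{Steering by small cycles}

Fix a sheet $\calF_i$. In this subsection, when we work near $\calF_i$, the symbols $q,r,\beta$ denote the values at the point of $\calF_i$ with label $z$. We put
\[
\omega=\frac{\beta}{2r^2}=\frac{|q|}{2\beta^2|r|}=\frac{q^2}{2\beta^5}.
\]
Let $s(x)$ be $\beta$ times the flow time of $Q$ from $\calF_i$ to $\Pi(x)$. Then $L_fs=0$, and $L_gs=\beta$ on $\calT$. Also $L_QL_gh=q$ on $\calF_i$. In the coordinates $(z,s,h)$, system \eqref{eq:sys} becomes
\begin{equation}\label{eq:local}
\begin{aligned}
\dot z&=uh\big(\beta V_i/r+O(|s|+|h|)\big),\qquad\dot s=u\big(\beta+O(h)\big),\\
\dot h&=\big(r+O(|s|+|h|)\big)h+u\big(qs/\beta+O(s^2+|h|)\big).
\end{aligned}
\end{equation}
For $\lambda\in[\frac12,2]$ let $\sigma=\lambda^{1/3}\sigma_*\delta$. A \emph{cycle} with parameter $\lambda$ moves $s$ through four strokes,
\[
-\sigma\ \xrightarrow{\ u=1\ }\ \sigma\ \xrightarrow{\ u=u_0\ }\ \rho_*\sigma\ \xrightarrow{\ u=-1\ }\ -\rho_*\sigma\ \xrightarrow{\ u=u_0\ }\ -\sigma,
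\]
where $u_0=-\eps\beta|r|/|qs|=O(\delta^2)$. Its \emph{mirror image} is obtained by reversing the signs of $u$ and $s$ in this prescription.

\begin{lem}\label{lem:cycle}
For small $\delta$, a cycle that starts with $h=O(\delta^3)$ ends with $|h|\le2\eps$. Its change of label, its duration and its entropy production are
\begin{align*}
\Delta z&=\pm6c_*\lambda\,\delta^3\omega V_i+O(\delta^4),\\
\Delta t&=2c_*\lambda^{2/3}\omega\,\delta^5\eps^{-2}(1+O(\delta)),\\
\textstyle\int h^2\dd t&=2c_*(\lambda^{5/3}+\lambda^{2/3})\,\omega\delta^5+O(\delta^6).
\end{align*}
The cycle and its mirror image give opposite signs. The estimates are uniform in $\lambda$ and for labels in compact subsets of $Z$. The end point depends continuously on the starting point and on $\lambda$.
\end{lem}

\begin{proof}
The first stroke lasts a time $O(\delta)$. By \eqref{eq:local}, $h=O(\delta^2)$ during it, $z$ changes by $O(\delta^3)$, and $\mathrm dh/\mathrm ds=qs/\beta^2+O(\delta^2)$. Hence $h=\frac q{2\beta^2}(s^2-\sigma^2)+O(\delta^3)$. The stroke ends with $h=O(\delta^3)$, and
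\[
\int uh\dd t=-\frac{2q}{3\beta^3}\sigma^3+O(\delta^4),\qquad\int h^2\dd t=\frac8{15}\omega\sigma^5+O(\delta^6).
\]

In the second stroke, $\dot h=(r+O(\delta))h\pm r\eps+O(\delta^4)$. As $r<0$, we have $h=O(\delta^3)$. Since $\int|u|\dd t=O(\delta)$, the label changes by $O(\delta^4)$. Measuring $t$ from the start of the stroke, we get $|h|=\eps+O(\delta^3e^{-ct}+\delta^4)$ for some $c>0$. Moreover $|\frac{\mathrm d}{\mathrm dt}s^2|=(\eps/\omega)(1+O(\delta))$, so the stroke lasts
\[
\omega\sigma^2(1-\rho_*^2)\,\eps^{-1}(1+O(\delta)),
\]
which is of order $1/\delta$. It therefore ends with $|h|\le2\eps$, and it produces the entropy $\omega\sigma^2(1-\rho_*^2)\eps+O(\delta^6)$.

The third stroke behaves like the first, with $\rho_*\sigma$ in place of $\sigma$ and with the sign of $\int uh\dd t$ reversed. The fourth behaves like the second. Adding up gives $\Delta z=\operatorname{sign}(q)\,\frac43\omega\sigma^3(1-\rho_*^3)V_i+O(\delta^4)$, and the three formulas follow from \eqref{eq:cstar}. The mirror image reverses the sign of $\int uh\dd t$ in both fast strokes. Finally, every stroke uses a smooth feedback and ends at a transversal crossing of a level of $s$, which gives continuity.
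\end{proof}

\begin{prop}\label{prop:steer}
Let $U$ be a neighborhood of a regular chain from $x^0$ to $x^1\notin\calF$ of length $\Lambda_1<\Lambda'$. For all large $t_f$, some trajectory of \eqref{eq:sys} in $U$ joins $x^0$ to $x^1$ in time $t_f$ and has $\int_0^{t_f}h^2\dd t\le\kappa(\Lambda')^{3/2}t_f^{-1/2}$.
\end{prop}

\begin{proof}
Choose $\delta$ by \eqref{eq:scale} with $\Lambda'$ in place of $\Lambda$, so that $t_f\asymp\delta^{-4}$. By inserting short back-and-forth arcs, we may assume that every fold arc is preceded and followed by a nontrivial quasi-static arc.

\emph{Quasi-static arcs.} We apply $u=\pm\delta^3$. Since $L_fh<0$ near $\calT$, the bound $h=O(\delta^3)$ is preserved, and $y=\Pi(x)$ solves $\dot y=u(Q(y)+O(\delta^3))$. So the trajectory follows an orbit of $Q$ up to an error $O(\delta^3)$, in time $O(\delta^{-3})$ and with entropy production $O(\delta^3)$. Near the end of the arc, take a local function $s=s\circ\Pi$ that vanishes at the end point and has $L_Qs>0$. We stop at a prescribed level of $s$, which is crossed transversally. If a fold arc follows, we use the coordinate $s$ of \eqref{eq:local} and the starting level of the next cycle. For the last arc we use a free level $s_1$ near $0$. Otherwise we use the level $0$.

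\emph{Fold arcs.} Reparametrize the $j$th fold arc so that its label follows $\pm\omega V_i$ for a time $\tau_j$. Its length is the integral of $\omega$ over this time. We perform $\lfloor\tau_j/(6c_*\delta^3)\rfloor$ cycles of the appropriate orientation, with a parameter $\lambda_j$ near $1$. Each cycle ends with $|h|\le2\eps$, so Lemma~\ref{lem:cycle} applies with the same constants to all of them. The labels form an Euler scheme with step $6c_*\lambda_j\delta^3$ and local error $O(\delta^4)$. Up to an error $O(\delta)$, they follow the flow of $\pm\omega V_i$ for the time $\lambda_j\tau_j$.

\emph{The exact end point.} After the last arc we apply a small constant control $u_1$ for one unit of time. Let $\mathcal E_\delta(\lambda,s_1,u_1)$ be the resulting state. On a fixed small neighborhood of $P_0=((1,\dots,1),0,0)$ the trajectories stay in $U$, and the maps $\mathcal E_\delta$ are continuous. As $\delta\to0$ they converge uniformly to a smooth map $\mathcal E$ with $\mathcal E(P_0)=x^1$. By regularity of the chain, $\mathcal E(\cdot,\cdot,0)$ is a submersion into $\calT$ at $P_0$. In addition,
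\begin{equation}\label{eq:last}
\partial_{u_1}(h\circ\mathcal E)(P_0)=L_gh(x^1)\int_0^1e^{tL_fh(x^1)}\dd t\ne0 .
\end{equation}
Hence $\mathcal E$ has a smooth local right inverse $\mathcal R$ with $\mathcal R(x^1)=P_0$. We apply Brouwer's theorem to $y\mapsto y+x^1-\mathcal E_\delta(\mathcal R(y))$ on small balls around $x^1$. This yields parameters $P_\delta\to P_0$ with $\mathcal E_\delta(P_\delta)=x^1$. The last unit of time starts with $h=O(\delta^3)$ and ends with $h=0$. By \eqref{eq:last} and smooth dependence on the data, $u_1=O(\delta^3)$, so this step produces the entropy $O(\delta^6)$.

Since $\lambda_j\to1$, summing the formulas of Lemma~\ref{lem:cycle} gives the total entropy production $\frac23\delta^2(\Lambda_1+o(1))$ and the total time $\frac13\delta^2\eps^{-2}(\Lambda_1+o(1))$. By \eqref{eq:scale}, these are eventually less than $\kappa(\Lambda')^{3/2}t_f^{-1/2}$ and $t_f$, respectively. For the remaining time we rest at $x^1$ with $u=0$.
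\end{proof}

\subsection{The square-root law}

The two propositions combine to give the main result.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:geo} and~\ref{as:trans} hold. The following statements hold as $t_f\to\infty$, uniformly over the optimal pairs $(x^\star,u^\star)$ of \eqref{eq:OCP}.
\begin{enumerate}
\item[(a)] $\Sigma(t_f)=(\kappa+o(1))\,\Lambda^{3/2}t_f^{-1/2}$.
\item[(b)] For $0<p\le2$,
\[
\int_0^{t_f}\dist^p(x^\star(t),\calT)\dd t\asymp t_f^{\,1-3p/4}.
\]
For $p>0$, the integral stays bounded if and only if $p\ge4/3$.
\item[(c)] For each $\vartheta\in(0,1)$ there is $C$ such that, for large $t_f$ and all $t$ outside a set of measure at most $\vartheta t_f$,
\[
\dist(x^\star(t),\calF)\le Ct_f^{-1/4},\qquad\Big|\frac{h^2(x^\star(t))}{\Sigma(t_f)/t_f}-\frac12\Big|\le\vartheta .
\]
\item[(d)] For each $\vartheta\in(0,1)$ there is $c>0$ such that, for large $t_f$, $|u^\star|\ge1-\vartheta$ on a set of measure at least $c\sqrt{t_f}$.
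\end{enumerate}
\end{thm}

\begin{proof}
We use the scaling \eqref{eq:scale}. Proposition~\ref{prop:steer} and Assumption~\ref{as:trans}(b) give $\Sigma\le(1+o(1))\Sigma_0$.

Let $\theta\in(0,1)$. By Lemma~\ref{lem:psi}, there is a function $\psi$ as in Proposition~\ref{prop:diss} with $\psi(z(x^1))-\psi(z(x^0))\ge(1-\theta)\Lambda$. The trajectory $x^\star$ lies in $K$ and solves \eqref{eq:sys} with $u=\phi(x^\star)u^\star$. Along it, define
\[
\ell=\begin{cases}(|h|-\eps)^2&\text{if }x^\star\in\Ns,\\
\eps^2+(1-|u|)h^2&\text{if }x^\star\in\Nf,\\
\eps^2+h^2&\text{otherwise.}\end{cases}
\]
Then \eqref{eq:diss} reads $\dot W+\ell\le(1+\theta)(h^2+\eps^2)$. We integrate and use \eqref{eq:Wsize} at the end points, where $h=0$:
\[
\big(\tfrac32(1-\theta)-o(1)\big)\Sigma_0+\int_0^{t_f}\ell\dd t\le(1+\theta)\big(\Sigma+\tfrac12\Sigma_0\big).
\]
Since $\ell\ge0$ and $\theta$ is arbitrary, $\liminf\Sigma/\Sigma_0\ge1$. This proves (a). Inserting (a) into the same inequality gives, for large $t_f$,
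\begin{equation}\label{eq:slack}
\int_0^{t_f}\ell\dd t\le4\theta\Sigma_0=8\theta\eps^2t_f .
\end{equation}

Now take $\theta=\vartheta^3/100$. By \eqref{eq:slack}, $\ell<\vartheta^2\eps^2/4$ outside a set of measure at most $\vartheta t_f$. At such times $x^\star\in\Ns$ and $\big||h|-\eps\big|<\vartheta\eps/2$. As $\delta\asymp t_f^{-1/4}$ and $\eps^2=\Sigma_0/(2t_f)$, this proves (c).

Let $I$ be the set of times at which $x^\star\in\Nf$ and $|u|\ge1-\vartheta$. Outside $I$ we have $h^2\le\frac32\eps^2+3\ell/\vartheta$. By \eqref{eq:slack}, at most $(\frac34+12\theta/\vartheta)\Sigma_0\le0.87\,\Sigma_0$ of the entropy is produced there. Hence $R^2\delta^4|I|\ge\int_Ih^2\dd t\ge\Sigma_0/10$ for large $t_f$. Since $|u^\star|\ge|u|$, this proves (d).

Finally, $|h|$ and $\dist(\cdot,\calT)$ are comparable on $K$, because $\mathrm dh\ne0$ on $\calT$. The upper bound in (b) follows from (a) and H\"older's inequality. The lower bound follows from (c) with $\vartheta=1/4$. For $p>2$ the integral is bounded by a multiple of the one for $p=2$, as $K$ is compact.
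\end{proof}

\begin{rem}[The role of the control bound]
The only steady-state control on $\calT\cap\{\phi>0\}$ is $u=0$. By (d), the time that optimal controls spend away from this value is not bounded uniformly in $t_f$. The control bound even enters the leading term. Allowing $|u|\le\bar u$ amounts to replacing $g$ by $\bar ug$, which multiplies each $V_i$ by $\bar u^{1/3}$. The expression in (a) is then divided by $\sqrt{\bar u}$.
\end{rem}

\section{Set-point transitions for two examples}\label{sec:ex}

\noindent We first give two ways of securing Assumption~\ref{as:trans}.

\begin{prop}\label{prop:suff}
Let Assumptions~\ref{as:geo} and~\ref{as:trans}(a) hold. Then Assumption~\ref{as:trans} holds in each of the following cases.
\begin{enumerate}
\item[(i)] $\phi\equiv1$, the map $z:\calT\to Z$ is proper, and $Z_0=\{d(z(x^0),\cdot)\le\Lambda'\}$ is compact for some $\Lambda'>\Lambda$.
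\item[(ii)] A compact set $L\subset\calT$ contains regular chains from $x^0$ to $x^1$ with lengths arbitrarily close to $\Lambda$, $\phi=1$ near $L$, and $\phi$ is supported in a sufficiently small neighborhood of $L$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (b) of the assumption is clear, so \eqref{eq:OCP} is feasible for large $t_f$ by Proposition~\ref{prop:steer}. It suffices to confine all nearly optimal trajectories to a compact set $K\subset\Omega$. An optimal control then exists by weak-$*$ compactness of the controls and the Arzel\`a--Ascoli theorem, since the system is control-affine and $h^2$ depends only on the state.

(i) Let $K$ be the compact tube $\{\Pi(x)\in z^{-1}(Z_0),\ |h|\le h_0\}$, with $h_0$ small. Fix $\theta>0$ with $(1+\theta)^2\Lambda<\Lambda'-2\theta$. For large $t_f$, Proposition~\ref{prop:steer} gives $\Sigma<(1+\theta)\Sigma_0$. Suppose that a feasible trajectory with $\int h^2\dd t\le(1+\theta)\Sigma_0$ first meets $\partial K$ at time $t_e$. On $K$ we have $|\frac{\mathrm d}{\mathrm dt}h^3|\le Ch^2$, so $|h|^3=O(\delta^2)$ up to time $t_e$. Hence the label at $t_e$ has distance $\Lambda'$ from $z(x^0)$, and $\delta h^2=o(\delta^2)$. Lemma~\ref{lem:psi} and Proposition~\ref{prop:diss} now give
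\[
\delta^2(\Lambda'-2\theta-o(1))\le(1+\theta)\int_0^{t_e}(h^2+\eps^2)\dd t\le(1+\theta)^2\delta^2\Lambda .
\]
This is impossible for large $t_f$.

(ii) Let $K\subset\Omega$ be a compact neighborhood of $L$ on which $r<0$. In $K\setminus\supp\phi$ a trajectory solves $\dot x=hf$, and $|h|$ decays exponentially. After leaving $\supp\phi$, it can therefore travel at most $C\max_{\supp\phi}|h|$ before returning. If $\supp\phi$ is close enough to $L$, no trajectory from $x^0$ leaves $K$.
\end{proof}

\noindent\textbf{The heat exchanger.} In Subsection~\ref{subsec:heat}, the label \eqref{eq:zheat} is constant along $f$, we have $Z=(0,\infty)$, and there is one sheet. On it, $r=-2$, $q=z^{-2}$, and $[f,g]=(1,0,0)^\top$ in the coordinates $(T_1,T_2,v)$. Thus $L_{[f,g]}z=\frac12$ and $V_1=2^{-4/3}z^{2/3}$, so Assumption~\ref{as:geo} holds. For labels $z_0\ne z_1$, a chain with a single fold arc is regular and shortest, and its length is $3\cdot2^{4/3}|z_1^{1/3}-z_0^{1/3}|$. If $x^1\notin\calF$ and the actuator is shut off as in Proposition~\ref{prop:suff}(ii), then
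\[
\Sigma(t_f)\sim12\sqrt3\,\kappa\,\big|z_1^{1/3}-z_0^{1/3}\big|^{3/2}\,t_f^{-1/2}.
\]
We make no claim for this model without the shut-off.\\

\noindent\textbf{Polynomial systems without a shut-off.} For $n\ge3$ take $\gamma\equiv\phi\equiv1$ and
\begin{gather*}
H=\tfrac12\|x\|^2,\quad S=x_1,\quad J=e_1e_2^\top-e_2e_1^\top,\quad P(s)=\prod_{i=0}^{n-3}\Big(s-\frac in\Big),\\
g=-x_3e_1+P(x_3)e_2+(x_1-3)e_3+x_2\Big(e_1+\sum_{j=1}^{n-3}x_3^je_{j+3}\Big).
\end{gather*}
Here $H_x$ is a diffeomorphism and $S$ is linear, as required in \cite{MPSWF}. Let $\varrho=((x_1-3)^2+x_3^2)^{1/2}$ and $\Omega=\{1<\varrho<2\}$. We compute
\[
h=x_2,\qquad r=-x_1,\qquad L_gh=P(x_3),\qquad q=P'(x_3)(x_1-3),
\]
and $Q=-x_3e_1+(x_1-3)e_3$. The quasi-static curves are circles, and $z=(\varrho,x_4,\dots,x_n)$ is a proper submersion onto $(1,2)\times\R^{n-3}$. There are $2(n-2)$ sheets, determined by $x_3=i/n$ and the sign of $x_1-3$, and $q\ne0$ on them. On the sheets, $[f,g]=-x_1(e_1+\sum_jx_3^je_{j+3})$ modulo $f$. So the fields $V_i$ are nonzero multiples of
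\[
\big((x_1-3)/\varrho,\ x_3,\dots,x_3^{n-3}\big).
\]
By Vandermonde's determinant, those with $x_1>3$ already form a basis. Hence Assumption~\ref{as:geo} holds. Small closed $d$-balls are compact, so Proposition~\ref{prop:suff}(i) applies. Theorem~\ref{thm:main} therefore holds for every $x^0\in\calT$ and every $x^1\in\calT\setminus\calF$ whose label is sufficiently close to, but different from, that of $x^0$. For $n=3$ the system is
\[
\dot x_1=x_2^2+(x_2-x_3)u,\qquad\dot x_2=-x_1x_2+x_3u,\qquad\dot x_3=(x_1-3)u,
\]
and $\Lambda=\big|\int_{\varrho(x^0)}^{\varrho(x^1)}\varrho^{1/3}(3+\varrho)^{-2/3}\dd\varrho\big|$.

\begin{rem}[Robustness]\label{rem:robust}
Restrict the last example to $\{x_1>3\}$, where the quasi-static curves are half circles. Fix $\bar x\in\calT\setminus\calF$ and a compact flow box $L$ of $Q$ whose interior contains the arcs from $\bar x$ to all sheets. Choose $\phi$ as in Proposition~\ref{prop:suff}(ii). The hypersurface $\calT$, a flow box slightly larger than $L$, the sheets in it, and the basis property of the $V_i$ all come from transversality conditions on a compact set. They persist, as does $r<0$, under $C^\infty$-small perturbations of $(H,S,J,\gamma,g)$. Nearly shortest regular chains between points near $\bar x$ can still be chosen in the interior of $\{\phi=1\}$. With this fixed shut-off, Theorem~\ref{thm:main} thus holds for an open set of systems and all pairs of their equilibria near $\bar x$ with different labels.
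\end{rem}

\section{Discussion and conclusion}

Under Assumptions~\ref{as:geo} and~\ref{as:trans}, the constant in \eqref{eq:old} can be replaced by $Ct_f^{-1/2}$ and by nothing of smaller order. Alternatively, the exponent $2$ can be lowered to $4/3$ and no further. The examples show that neither a $1/t_f$ law nor an $L^1$ turnpike holds for IPHS in general, even if the entropy production tends to zero and relaxation is uniformly exponential. By Remark~\ref{rem:robust}, for a fixed shut-off this cannot be repaired by a small perturbation of the remaining data.

We have shown that the four-stroke cycles are asymptotically optimal, but we have not determined the switching structure of exact minimizers. Tangencies of higher order, recurrent quasi-static curves that admit no label, and systems with several irreversible processes are not covered.

\begin{thebibliography}{99}
\bibitem{ABB} A.~Agrachev, D.~Barilari, and U.~Boscain. \emph{A Comprehensive Introduction to Sub-Riemannian Geometry}. Cambridge University Press, 2020.
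\bibitem{Brockett} R.~W. Brockett. Control theory and singular Riemannian geometry. In \emph{New Directions in Applied Mathematics}, pages 11--27. Springer, 1982.
\bibitem{CMCG} V.~Cavina, A.~Mari, A.~Carlini, and V.~Giovannetti. Optimal thermodynamic control in open quantum systems. \emph{Phys. Rev. A}, 98:012139, 2018.
\bibitem{EMPSW} W.~Esterhuizen, B.~Maschke, T.~Preuster, M.~Schaller, and K.~Worthmann. Existence of solutions to port-Hamiltonian systems: initial value problems and optimal control. arXiv:2410.18888.
\bibitem{FFOSW} T.~Faulwasser, K.~Fla{\ss}kamp, S.~Ober-Bl\"obaum, M.~Schaller, and K.~Worthmann. Manifold turnpikes, trims and symmetries. arXiv:2104.03039.
\bibitem{GN} N.~Garofalo and D.-M. Nhieu. Lipschitz continuity, global smooth approximations and extension theorems for Sobolev functions in Carnot--Carath\'eodory spaces. \emph{J. Anal. Math.}, 74:67--97, 1998.
\bibitem{Karsai} A.~Karsai. Manifold turnpikes of nonlinear port-Hamiltonian descriptor systems under minimal energy supply. arXiv:2301.09094.
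\bibitem{Krener} A.~J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control}, 12:43--52, 1974.
\bibitem{MPSWF} B.~Maschke, F.~Philipp, M.~Schaller, K.~Worthmann, and T.~Faulwasser. Optimal control of thermodynamic port-Hamiltonian systems. arXiv:2202.09086.
\bibitem{PWSF} G.~Pan, K.~Worthmann, M.~Schaller, and T.~Faulwasser. Optimal energy conversion -- a port-Hamiltonian approach. arXiv:2610.21790.
\bibitem{PSWFM} F.~Philipp, M.~Schaller, K.~Worthmann, T.~Faulwasser, and B.~Maschke. Optimal control of port-Hamiltonian systems: energy, entropy, and exergy. \emph{Systems Control Lett.}, 194:105942, 2024.
\bibitem{RMS} H.~Ramirez, B.~Maschke, and D.~Sbarbaro. Irreversible port-Hamiltonian systems: a general formulation of irreversible processes with application to the CSTR. \emph{Chem. Eng. Sci.}, 89:223--234, 2013.
\bibitem{SB} P.~Salamon and R.~S. Berry. Thermodynamic length and dissipated availability. \emph{Phys. Rev. Lett.}, 51:1127--1130, 1983.
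\bibitem{SS} J.~R. Sawchuk and D.~A. Sivak. Extrinsic thermodynamic geometry, symmetry, and the cost of constraint. arXiv:2611.33443.
\bibitem{SC} D.~A. Sivak and G.~E. Crooks. Thermodynamic metrics and optimal paths. \emph{Phys. Rev. Lett.}, 108:190602, 2012.
\bibitem{TK} D.~Tondeur and E.~Kvaalen. Equipartition of entropy production. An optimality criterion for transfer and separation processes. \emph{Ind. Eng. Chem. Res.}, 26:50--56, 1987.
\bibitem{Trelat} E.~Tr\'elat. Linear turnpike theorem. arXiv:2010.13605.
\bibitem{Willems} J.~C. Willems. Dissipative dynamical systems, part I: General theory. \emph{Arch. Rational Mech. Anal.}, 45:321--351, 1972.
\bibitem{WCQ} Y.-X. Wu, J.-F. Chen, and H.~T. Quan. Ergodicity breaking and scaling relations for finite-time first-order phase transition. arXiv:2401.15592.
\end{thebibliography}

\appendix
\section*{Appendix -- Proofs of Lemmas~\ref{lem:psi} and~\ref{lem:plane}}

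\begin{proof}[Proof of Lemma~\ref{lem:psi}]
This is the standard Friedrichs mollifier argument, cf.\ \cite{GN}. The function $D=d(\zeta^0,\cdot)$ is continuous, and it is $1$-Lipschitz along the flow of $V=V_i$. Hence $|\int D\operatorname{div}(\varphi V)|\le\int|\varphi|$ for all $\varphi\in C_c^\infty(Z)$. Let $k_\tau\ge0$ be a standard mollifier of radius $\tau$. For $\zeta\in Z_0$ and $\varphi(y)=k_\tau(\zeta-y)$,
\[
L_V(D*k_\tau)(\zeta)=-\int(D(y)-D(\zeta))\,V(\zeta)\cdot\nabla\varphi(y)\dd y .
\]
The difference
\[
\operatorname{div}(\varphi V)-V(\zeta)\cdot\nabla\varphi=(V-V(\zeta))\cdot\nabla\varphi+\varphi\operatorname{div}V
\]
is bounded in $L^1$ as $\tau\to0$, and it is supported where $D(y)-D(\zeta)=o(1)$. Therefore $|L_V(D*k_\tau)|\le1+o(1)$ uniformly on $Z_0$. It remains to divide $D*k_\tau$ by this bound and to multiply by a cut-off that equals one near $Z_0$.
\end{proof}

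\begin{proof}[Proof of Lemma~\ref{lem:plane}]
We may assume $\theta<1$, and it suffices to prove (ii) with $3\theta$ in place of $\theta$. Fix an even function $\chi_1\in C_c^\infty((-2,2);[0,1])$ that equals one on $[-1,1]$. For $a\ge0$ put
\[
G_0(a)=\int_0^{\sqrt a}k\dd b=\tfrac23a^{3/2},\qquad M(a)=\tfrac12\int_0^{\sqrt a}k^2\dd b=\tfrac4{15}a^{5/2}.
\]

\emph{Step 1: The values on the parabola $k=0$.} Inequality \eqref{eq:amgm} says that
\[
|G_0(a)-G_0(a')|\le M(a)+M(a')+\nu|a-a'|,\qquad a,a'\ge0 .
\]
As in McShane's extension theorem, define for $a\in\R$
\[
D_0(a)=\max\Big\{0,\ \sup_{a'\ge0}\big(G_0(a')-M(a')-\nu|a-a'|\big)\Big\}.
\]
This function is $\nu$-Lipschitz and satisfies $|D_0-G_0|\le M$ on $[0,\infty)$. It has compact support, because $G_0\le M$ on $[\frac52,\infty)$. For small $a_0>0$, let $D_1$ be a mollification of $D_0$ with $|D_1-D_0|\le\frac\theta2M(a_0)$, and set
\[
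D=G_0+(1-\chi_1(a/a_0))(D_1-G_0),\qquad a>0 .
\]
Then $D=G_0$ near $0$, $D=0$ for large $a$, and $|D-G_0|\le(1+\frac\theta2)M$. On $(0,2a_0]$, the derivative $D'$ is a convex combination of $\sqrt a$ and $D_1'$ plus a term $O(a_0^{3/2})$. Elsewhere $D'=D_1'$. So $|D'|\le\nu+\frac\theta2$ if $a_0$ is small.

\emph{Step 2: Truncation.} Let $\chi=\chi_1(\cdot/R)$, where $R\ge\max\{3,1/\theta\}$ is so large that $D=0$ on $[R,\infty)$ and (i) holds. The latter is possible because $\Theta'=O(R^{-2})$. The function $F=k\chi(k)\chi(b)$ has compact support, and $|k\chi(b)-F|\le\theta k^2$. Put $G(a)=\int_0^{\sqrt a}F\dd b$. Then $G=G_0$ on $[0,R]$, and $0\le G\le G_0\le M$ on $[R,\infty)$. Hence
\[
G-D\in C_c^\infty((0,\infty)),\qquad|G-D|\le(1+\tfrac\theta2)M .
\]

\emph{Step 3: The function $w$.} For $\eta_0\in(0,1)$, choose a smooth $\varsigma:\R\to[0,1]$ that vanishes on $(-\infty,\eta_0]$ and equals one on $[2\eta_0,\infty)$. As $\eta_0\to0$, the function $M_\varsigma(a)=\frac12\int_0^{\sqrt a}k^2\varsigma(k)\dd b$ tends to $M$ uniformly on $\supp(G-D)$. For small $\eta_0$, therefore,
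\[
j(a,b)=\tfrac12k^2\varsigma(k)\,\frac{G(a)-D(a)}{M_\varsigma(a)},
\]
extended by zero, belongs to $C_c^\infty(\R^2)$ and satisfies $|j|\le\frac12(1+\theta)k^2$. Define
\[
w_0(a,b)=\int_0^b(F-j)(a,b')\dd b',\qquad w(a,b)=w_0(a,b)\,\chi_1(b/R').
\]
The function $w_0$ is bounded and vanishes for large $|a|$, so $w\in C_c^\infty(\R^2)$. If $R'$ is large, then on $\supp w_0\cap\{|b|\ge R'\}$ we have $k\le-1$, $F=j=0$ and $|w_b|\le\theta\le\theta k^2$. Elsewhere $w_b=F-j$. Thus $|k\chi(b)-w_b|\le(\frac12+3\theta)k^2$ everywhere, and $w_b=k\chi(b)$ for $|k|\le\eta_0$.

Since $F$ and $j$ are even in $b$, we have $w(a,\pm\sqrt a)=\pm D(a)$ for $a>0$. As $w_b=0$ on the parabola, differentiation gives $|w_a|=|D'|\le\nu+\frac\theta2$ there. By continuity this bound also holds at the vertex. Because $w$ has compact support, (iii) follows for a sufficiently small $\eta\le\eta_0$.
\end{proof}

\end{document}
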